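# The Achievable Region of Branching Bandits: A Short Proof by Slicing

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short, self-contained proof of the theorem of Bertsimas, Paschalidis, and Tsitsiklis on the achievable mean queue lengths of nonpreemptive branching bandits with $R$ classes. The theorem describes this region, with or without idling, both by $2^R-1$ inequalities and as a projection of a polyhedron with $O(R^2)$ variables and constraints. It also identifies the policies that attain its extreme points and infinite edges. We assume subcritical offspring with finite third moments, finite mean service times, and a positive service frequency for every class. The proof cuts the region into bounded slices and treats all slices by one argument, so that idling is no longer a separate case. The idling probability that reaches a given slice is found in closed form. For rational data, we also give a short proof that an optimal nonidling policy under $L$ feasible linear side constraints can be found in polynomial time as a mixture of at most $L+1$ priority policies.**

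## I. Introduction

Consider a single server who attends to customers of $R$ classes, and suppose that each served customer is replaced by a random collection of new ones. This is the branching bandits model of Weiss [13], which contains Klimov's queue with feedback [8]. Its achievable region is the set of vectors of mean queue lengths that scheduling policies can produce.

Bertsimas, Paschalidis, and Tsitsiklis [5] determined this region. Their main result [5, Theorems 4.2 and 5.4] shows that it equals a polyhedron $P$ with exponentially many constraints, and also a linear image $U$ of a polyhedron of quadratic size. The extreme points of $P$ come from priority policies. Its infinite edges come from policies that sometimes idle instead of serving their lowest class.

The simplest earlier proof that we know is that of [5], with its adjacency and perturbation argument for the extreme points replaced by the theory of extended polymatroids [2], [6]. This shortcut, which is pointed out in [5], settles the bounded face of $P$ that corresponds to nonidling policies. The rest of $P$ then takes three more arguments. A study of adjacent extreme points shows that idling creates no new ones. An auxiliary bandit problem is introduced, and its spectral radius is followed as the idling probability varies. Finally, a queue length is shown to diverge by examining a pole of a rational function.

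The present proof needs none of these three arguments and quotes no result on polymatroids. Its contributions are as follows.

1) We slice $P$ by the amount $u\ge0$ by which the work conservation law is exceeded. Every slice is a polytope, and one argument finds the extreme points of all slices. Each part of the theorem then follows in a few lines.

2) We show that slice $u$ is reached with idling probability $u/(\kappa+ru)$, for explicit constants $\kappa$ and $r$. In [5], this probability is obtained as a root of a polynomial. A single test vector gives both the formula and the stability of the policy.

3) For problems with side constraints, we read the active constraints off the zero pattern of the auxiliary variables. This replaces the sensitivity analysis and the treatment of degeneracy in [5, Section VII].

Several ingredients are borrowed, although we prove them here. Balancing a quadratic potential is the method of [4] and [9], extended to this model in [5]. The slack formula of Lemma 3.2 is implicit in the proof of [5, Theorem 5.3], and identities of this kind are developed as work decomposition laws in [3]. The subtraction step in Lemma 5.1 is Klimov's algorithm [8], in the adaptive greedy form of [2], [6], and [12]. Almost-priority policies, and mixing policies over cycles, appear in [5]. To our knowledge, the three items above are new.

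Section II sets up the model. Section III derives the constraints that every policy obeys, and Section IV constructs the policies that we need. Section V proves the main theorem. Section VI treats side constraints, and Section VII closes with two remarks.

## II. Problem Formulation

Let $\mathcal R=\{1,\dots,R\}$ be the set of classes. There is also one permanent customer of class $0$, and serving it represents idling. A class $j$ service cannot be interrupted and lasts a positive time $T_j$ with mean $m_j$. At its end, the customer is replaced by $N_{ji}$ customers of each class $i\in\mathcal R$. The vector $(T_j,N_{j1},\dots,N_{jR})$ is drawn independently of the past, from a law that depends only on $j$.

The state $N(t)\in\mathbb Z_+^R$ counts the customers of each class in $\mathcal R$. It changes only at the completion times $\tau_k$. A class $j$ service changes it by $\xi_j$, where

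$$\xi_j=(N_{j1},\dots,N_{jR})-e_j,\qquad b_j=-E[\xi_j].$$

Here $e_j$ is the $j$th unit vector and $e_0=0$. Sums over $j$ run from $0$ to $R$ unless stated otherwise.

*Assumption A:*

a) The matrix $M=(E[N_{ji}])_{j,i\in\mathcal R}$ has spectral radius less than one.

b) All $m_j$ and all $E[N_{ji}^3]$ are finite.

Part b) is weaker than the exponential moments required in [5]. By part a), every principal submatrix $M_S$ satisfies

$$(I-M_S)^{-1}=I+M_S+M_S^2+\cdots\ \ge\ I\quad\text{entrywise}.\tag{1}$$

The rows of $I-M$ are $b_1,\dots,b_R$, and $b_0\le0$. Hence the traffic equations

$$\sum_j\rho_jb_j=0,\qquad\sum_j\rho_j=1\tag{2}$$

have a unique solution, which is nonnegative. As in [5], we assume the following. Both assumptions hold throughout the paper.

*Assumption B:* $\rho_j>0$ for $j=0,\dots,R$.

At each completion time, a policy selects an available class, using the past and possibly independent randomization. Let $\Pi$ be the set of stationary policies under which the system has a unique steady state, with finite second moments of the queue lengths. As in [5], a policy in $\Pi$ may make a random choice when the system is empty and remember it until the system is next empty.

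Fix a policy in $\Pi$. Let $N$ and $J$ be the state and the selected class at a typical completion time. The next state $N+\xi_J$ has the same law as $N$. Thus $E[\xi_J]=0$, and (2) gives $\Pr(J=j)=\rho_j$. We choose the unit of time so that $\sum_j\rho_jm_j=1$.

The Palm inversion formula [1] states that the steady-state time average of $\varphi(N(t))$ is $E[m_J\varphi(N)]/E[m_J]$, for any $\varphi\ge0$. In particular, second moments are finite in continuous time exactly when they are finite at completion times. The formula also gives the *performance vector* $n$ of mean queue lengths:

$$n=\sum_jm_jz_j,\qquad\text{where }z_j=E[N\,\mathbf 1\{J=j\}]\in\mathbb R_+^R.\tag{3}$$

The vector $n^+=E[N]$ of means at completion times is given by (3) with every $m_j$ replaced by $1$. From now on, we use only that the $m_j$ are positive and that $\sum_j\rho_jm_j=1$. One proof therefore covers both $n$ and $n^+$.

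*Definition 2.1:*

a) For nonempty $S\subset\mathcal R$, a policy is an *$S$-priority policy* if, with probability one, it serves a class in $S$ whenever one is present. Equivalently, $z_{ji}=0$ for all $i\in S$ and $j\notin S$, including $j=0$. An $\mathcal R$-priority policy is called *nonidling*.

b) Let $\sigma=(\sigma_1,\dots,\sigma_R)$ be an ordering of $\mathcal R$. The *almost-priority policy* $\pi(\sigma,p)$ serves the first class in $\sigma$ that is present, with one exception: if $\sigma_R$ is the only class of $\mathcal R$ present, it idles with probability $p$.

c) The policies $\pi(\sigma,0)$ are the *priority policies*.

Let $X$ be the set of performance vectors of policies in $\Pi$. Let $X_{ni}$ be the corresponding set for nonidling policies.

## III. Derivation of the Constraints

For $f\in\mathbb R^R$, put $q(f)=\frac12\sum_j\rho_jE[(f\cdot\xi_j)^2]$. Let $Q$ be the set of nonnegative arrays $z=(z_0,\dots,z_R)$, with $z_j\in\mathbb R^R$, such that

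$$\sum_j(f\cdot b_j)(f\cdot z_j)=q(f)\qquad\text{for all }f\in\mathbb R^R.\tag{4}$$

Comparing the coefficients of these two quadratic forms turns (4) into

$$\sum_j\big(b_jz_j^{\mathsf T}+z_jb_j^{\mathsf T}\big)=\sum_j\rho_jE[\xi_j\xi_j^{\mathsf T}].$$

Thus $Q$ is a polyhedron with $R(R+1)$ variables and $R(R+1)/2$ equations. These are equations (11) and (12) of [5]. Define

$$U=\Big\{\sum_jm_jz_j\ \Big|\ z\in Q\Big\},\qquad U_{ni}=\Big\{\sum_jm_jz_j\ \Big|\ z\in Q,\ z_0=0\Big\}.$$

*Lemma 3.1:* Under every policy in $\Pi$, the array in (3) belongs to $Q$. Hence $X\subset U$ and $X_{ni}\subset U_{ni}$.

*Proof:* The variables $f\cdot N$ and $f\cdot N+f\cdot\xi_J$ have the same finite second moment. Given $J$, the increment is independent of $N$. Therefore

$$0=2E[(f\cdot N)(f\cdot\xi_J)]+E[(f\cdot\xi_J)^2]=-2\sum_j(f\cdot b_j)(f\cdot z_j)+2q(f).\qquad\blacksquare$$

For nonempty $S\subset\mathcal R$, let $f_S$ be the vector that vanishes outside $S$ and satisfies

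$$f_S\cdot b_j=m_j,\qquad j\in S.$$

By (1), it exists, is unique, and is positive on $S$. For $j\notin S$, we have $f_S\cdot b_j=-\sum_{i\in S}E[N_{ji}]f_{Si}\le0$. Define the *slack* $s_S$, the polyhedron $P$, and its *slices* $P_u$, $u\ge0$, by

$$s_S(x)=f_S\cdot x-q(f_S),$$

$$P=\{x\mid s_S(x)\ge0\text{ for all nonempty }S\subset\mathcal R\},\qquad P_u=\{x\in P\mid s_{\mathcal R}(x)=u\}.$$

We also write $P_{ni}=P_0$. The sets $P$ and $P_{ni}$ are those of [5], where $q(f_S)$ is called $G(S)$. We say that $S$ is *tight* at $x$ if $s_S(x)=0$.

*Lemma 3.2:* If $z\in Q$ and $x=\sum_jm_jz_j$, then

$$s_S(x)=\sum_{j\notin S}(m_j-f_S\cdot b_j)(f_S\cdot z_j).\tag{5}$$

Consequently $s_S(x)\ge0$, with equality if and only if $z_{ji}=0$ for all $i\in S$ and $j\notin S$. In particular, $U\subset P$ and $U_{ni}\subset P_{ni}$.

*Proof:* Subtract (4), with $f=f_S$, from $f_S\cdot x=\sum_jm_j(f_S\cdot z_j)$. The terms with $j\in S$ cancel. Each remaining coefficient $m_j-f_S\cdot b_j$ is positive, and $f_S$ is positive on $S$ and zero elsewhere. ∎

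## IV. Performance of Almost-Priority Policies

Given an ordering $\sigma$, write $S_k=\{\sigma_1,\dots,\sigma_k\}$. Let $v^\sigma(u)$ be the solution $x$ of

$$s_{S_1}(x)=\cdots=s_{S_{R-1}}(x)=0,\qquad s_{\mathcal R}(x)=u.\tag{6}$$

This system is triangular with positive diagonal. Its solution is therefore unique, and it is a nonconstant affine function of $u$.

*Theorem 4.1:* For every ordering $\sigma$ there are constants $\kappa,r>0$ with the following property. For each $u\ge0$, the policy $\pi(\sigma,p)$ with

$$p=\frac{u}{\kappa+ru}\tag{7}$$

belongs to $\Pi$, returns to the empty state in finite mean time, and has performance vector $v^\sigma(u)$.

*Proof:* Put $\ell=\sigma_R$, $f=f_{\mathcal R}$, and $r=1+\rho_\ell/\rho_0$. Let $h=(I-M)^{-1}e_\ell$. By (1), $h\ge0$ and $h_\ell\ge1$. The definition of $h$ and (2) give

$$h\cdot b_\ell=1,\qquad h\cdot b_0=1-r,\qquad h\cdot b_j=0\quad(j\ne0,\ell).\tag{8}$$

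Fix $p\in[0,1/r)$. Call a nonzero state *low* if it contains only class $\ell$.

We first prove stability. By (8), the mean one-step change of $h\cdot N$ is $-(1-rp)<0$ in low states and zero in the other nonzero states. The mean change of $f\cdot N$ is constant over the low states and is at most $-\min_jm_j$ in the other nonzero states. So, for large $K$, the process $W_k=(f+Kh)\cdot N(\tau_k)\ge0$ satisfies, for some $\delta>0$,

$$E[W_{k+1}-W_k\mid N(\tau_k)]\le-\delta\qquad\text{if }N(\tau_k)\ne0.$$

Its increments have bounded conditional third moments. Expanding the cube therefore gives, in every state and for some constant $C$,

$$E[W_{k+1}^3-W_k^3\mid N(\tau_k)]\le C-\delta W_k^2.$$

Sum these inequalities up to the first step $\eta\ge1$ at which the state is zero, as in Foster's criterion [11]. The first gives $E[\eta]<\infty$ from every initial state. The second gives $\delta E[\sum_{k<\eta}W_k^2]\le CE[\eta]$ from the empty state. The chain thus has a unique stationary law, and this law has finite second moments because $f+Kh>0$.

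We now compute the performance vector $n$. For $k<R$, the policy is an $S_k$-priority policy, so $s_{S_k}(n)=0$ by Lemmas 3.1 and 3.2. Class $\ell$ is served only in low states, and class $0$ only in low states or the empty state. With $y=E[N_\ell\mathbf 1\{N\text{ is low}\}]$, it follows that

$$z_\ell=(1-p)\,y\,e_\ell,\qquad z_0=p\,y\,e_\ell.$$

By (8), identity (4) for the vector $h$ reads $(1-rp)\,y\,h_\ell=q(h)$. Substituting into (5), we get

$$s_{\mathcal R}(n)=(m_0-f\cdot b_0)f_\ell\,p\,y=\frac{\kappa p}{1-rp},\qquad\text{where }\kappa=\frac{(m_0-f\cdot b_0)f_\ell\,q(h)}{h_\ell}.$$

Here $\kappa>0$, since $q(h)\ge\frac12\rho_\ell(h\cdot b_\ell)^2>0$. The value of $p$ in (7) lies in $[0,1/r)$ and gives $s_{\mathcal R}(n)=u$. Hence $n$ solves (6). ∎

*Lemma 4.2:* Every convex combination of the vectors $v^\sigma(u)$ belongs to $X$. Every convex combination of the vectors $v^\sigma(0)$ belongs to $X_{ni}$.

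*Proof:* Take finitely many policies $\pi_a$ from Theorem 4.1, with weights $\lambda_a\ge0$ that sum to one. Let $\nu_a$ be the steady-state law of $(N,J)$ under $\pi_a$. Let $C_a$ be the mean number of services in a cycle, that is, between successive visits to the empty state. Then $C_a\nu_a$ is the mean occupation measure of a cycle.

At the start of each cycle, draw $a$ with probability proportional to $\lambda_a/C_a$, and follow $\pi_a$ during that cycle. The cycles are i.i.d. with finite mean length, and their mean occupation measure is proportional to $\sum_a\lambda_a\nu_a$. This is therefore the unique steady-state law. It has finite second moments, and (3) is linear in the law. If every $\pi_a$ is nonidling, so is the mixture. ∎

## V. The Achievable Region

*Lemma 5.1:* For every $u\ge0$, the slice $P_u$ is a polytope whose extreme points are exactly the vectors $v^\sigma(u)$.

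*Proof:* The constraints for singletons give $P\subset\mathbb R_+^R$. Since $f_{\mathcal R}>0$, the slice is bounded. Each $v^\sigma(u)$ is a performance vector by Theorem 4.1, so it lies in $P_u$ by Lemmas 3.1 and 3.2. It is extreme because it is determined by the active constraints (6).

Conversely, an extreme point of $P_u$ is the unique minimizer over $P_u$ of some linear function $c\cdot x$. Subtract from $c$ the largest multiple $\gamma_Rf_{\mathcal R}$ that leaves a nonnegative vector; $\gamma_R$ may be negative. The remainder vanishes at some class, which we call $\sigma_R$. Repeat with the remainder and the set $\mathcal R\setminus\{\sigma_R\}$, and so on. From the second step on, the multiples are nonnegative. After $R$ steps nothing remains, and we have an ordering $\sigma$ with

$$c=\sum_{k=1}^R\gamma_kf_{S_k},\qquad\gamma_1,\dots,\gamma_{R-1}\ge0.$$

For every $x\in P_u$, (6) now gives

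$$c\cdot x-c\cdot v^\sigma(u)=\sum_{k<R}\gamma_ks_{S_k}(x)\ge0.$$

So the minimizer is $v^\sigma(u)$. ∎

We can now prove Theorem 5.4 of [5]. Replacing every $m_j$ by $1$ gives the same statement for $n^+$, which includes Theorem 4.2 of [5].

*Theorem 5.2:* Under Assumptions A and B, the following hold.

a) The extreme points of $P_{ni}$ are exactly the performance vectors of the priority policies.

b) The extreme points of $P$ are those of $P_{ni}$.

c) Each point of an infinite edge of $P$ is attained by an almost-priority policy, with idling probability given by (7).

d) $X=U=P$ and $X_{ni}=U_{ni}=P_{ni}$.

*Proof:* a) This is the case $u=0$ of Lemma 5.1 and Theorem 4.1.

b) Since $P_0$ is a face of $P$, its extreme points are extreme in $P$. Conversely, an extreme point of $P$ is extreme in its slice, so it equals some $v^\sigma(u)$. It is the midpoint of $v^\sigma(0)$ and $v^\sigma(2u)$, which forces $u=0$.

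c) Slices are bounded, so the affine function $s_{\mathcal R}$ is not constant on an infinite edge. The edge therefore meets each slice in at most one point. As the edge is a face of $P$, such a point is extreme in the slice. It equals some $v^\sigma(u)$, and Theorem 4.1 applies.

d) Lemmas 5.1 and 4.2 give $P_u\subset X$ for every $u\ge0$, and $P_0\subset X_{ni}$. Together with Lemmas 3.1 and 3.2, this yields

$$X\subset U\subset P=\bigcup_{u\ge0}P_u\subset X,\qquad X_{ni}\subset U_{ni}\subset P_0\subset X_{ni}.\qquad\blacksquare$$

## VI. Branching Bandits with Side Constraints

We now minimize $c\cdot n$ over nonidling policies, subject to $L$ linear constraints $Dn\ge d$. The input consists of $c$, $D$, $d$, the $m_j$, and the first and second moments (mixed ones included) of the $N_{ji}$. The next result is Theorem 7.1 of [5]. Like the proof there, ours follows the constructive form of Carathéodory's theorem [7]. For the case of ordinary polymatroids, see also [10].

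*Theorem 6.1:* If this problem is feasible, some optimal policy draws one of at most $L+1$ priority policies for each busy period, with fixed probabilities. For rational input, such a policy can be computed in polynomial time.

*Proof:* By Theorem 5.2, a linear program of polynomial size in the variables $z$ gives an optimal vector $x^0\in U_{ni}=P_{ni}$.

We claim that, given $x\in P_{ni}$, we can find in polynomial time a vector $v=v^\sigma(0)$ at which every set tight at $x$ is tight. Find $z\in Q$ with $x=\sum_jm_jz_j$ and $z_0=0$. Draw an arc $i\to j$ whenever $z_{ji}>0$. By Lemma 3.2, a set is tight exactly when no arc leaves it. In particular, at any point of $P_{ni}$, unions of tight sets are tight.

Let $A_i$ be the set of classes reachable from $i$, including $i$. The sets tight at $x$ are the unions of the $A_i$. The procedure of Lemma 5.1 finds a vector $v=v^\sigma(0)$ that minimizes $\sum_is_{A_i}$ over $P_{ni}$. The minimum is zero, as $x$ shows. So every $A_i$ is tight at $v$, and so are their unions. This proves the claim.

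For $k=1,2,\dots$, apply the claim to $x^{k-1}$ to get $v^k$, and stop if $v^k=x^{k-1}$. Otherwise, use linear programming over $U_{ni}$ to find the last point $x^k$ of $P_{ni}$ on the ray from $v^k$ through $x^{k-1}$. All sets tight at $x^{k-1}$ remain tight at $x^k$. The set $B_k$ whose constraint stops the ray is tight at $x^k$ but not at $v^k$, and hence not at $x^{k-1}$. The smallest face containing the current point thus loses dimension at each step. We end with $x^0$ as a convex combination of at most $R$ vectors $v^k$.

The numbers involved have polynomial size. Indeed, write $x^0=\sum_{l\le k}\theta_lv^l+(1-\sum_{l\le k}\theta_l)x^k$, where $\sum_{l\le k}\theta_l<1$. The $\theta_l$ solve the nonsingular triangular system

$$s_{B_i}(x^0)=\sum_{l\le i}\theta_l\,s_{B_i}(v^l),\qquad i\le k,$$

whose coefficients have polynomial size.

Finally, minimize $\sum_k\lambda_k\,c\cdot v^k$ subject to $\lambda\ge0$, $\sum_k\lambda_k=1$, and $\sum_k\lambda_kDv^k\ge d$. The optimal value is $c\cdot x^0$, and a basic optimal solution has at most $L+1$ positive weights. Apply Lemma 4.2. A priority policy serves class $0$ exactly once per cycle, so every $C_a$ equals $1/\rho_0$, and the drawing probabilities are the weights themselves. The draw has no effect while the system is empty, so it can be made when a busy period begins. ∎

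## VII. Concluding Remarks

The proof uses the single identity (4) for two purposes. Evaluated at the vectors $f_S$, it gives the inequalities that define $P$. Evaluated at $h$, it gives the idling probability that reaches a prescribed slice. Once every slice can be reached, the greedy argument for the nonidling face applies to the whole region.

Third moments were used only to obtain the finite second moments required in the definition of $\Pi$. If that definition asks only for finite mean queue lengths, then finite variances of the $N_{ji}$ suffice. In Theorem 4.1, use $W_k^2$ in place of $W_k^3$. In Lemma 3.1, the variables $Y=(f\cdot N)^2$ and $\tilde Y=(f\cdot N+f\cdot\xi_J)^2$ have the same law and an integrable difference. Dominated convergence, applied to $\min(\tilde Y,K)-\min(Y,K)$ as $K\to\infty$, shows that this difference still has mean zero.
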